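# Game-Independent Fixed-Time Nash Equilibrium Seeking in Monotone Games Over Strongly Connected Switching Digraphs

Claude

*Autonomous unpublished manuscript*

Dear Editor,

This letter shows that networked players can reach an exact Nash equilibrium (NE) within a time that depends neither on the initial conditions nor on the game. We assume that the pseudo-gradient is monotone and locally Lipschitz, that the NE set is nonempty and bounded, and that the switching communication digraph is strongly connected at every instant. The proposed consensus-based algorithm is a discontinuous, time-invariant feedback with one free gain $k>0$. Its other constants depend only on the number of players and the total action dimension $n$. The settling time is at most $K^n/k$, where $K$ is an absolute constant. For strongly monotone games we also give an explicit bound that involves only $k$ and the monotonicity modulus.

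In consensus-based NE seeking, each player evaluates its gradient at a local estimate of the action profile [1]. Finite-time convergence was obtained in [2] by combining signum estimators with bounded action laws. Sun *et al.* [3] made the settling time independent of the initial conditions. Their theorem requires a fixed undirected graph and a strongly monotone pseudo-gradient with a bounded, continuous Jacobian. Its nine gains must satisfy eight inequalities involving constants of the game and eigenvalues of the graph. Other fixed-time designs cover time-varying networks [4], dynamical plants [5], and centralized variational inequalities [6], [7]. Their settling times depend on a quantitative property of the problem, such as strong monotonicity, gradient dominance, or an error bound.

Prescribed-time algorithms enforce a deadline through explicit dependence on time [8]–[10]. The recent design in [10] treats shared constraints in strongly monotone games over undirected graphs, and reaches an approximate equilibrium with gains that diverge at the deadline. For merely monotone games, asymptotic convergence has been obtained by anchoring [11] and by regularization [12].

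Two difficulties arise in removing the game from the settling time. First, a monotone map may be arbitrarily flat or may rotate without dissipation, so the usual fixed-time Lyapunov inequality is unavailable. We bound the length of the trajectory instead. Dimension-dependent length bounds are classical for convex gradient curves [13], [14], but they fail for gradient play, which can circle forever. Second, no player can measure the norm of the pseudo-gradient, so the normalized flows of [15] cannot be implemented directly. The players must build a common scale from arbitrary initial data, without finite escape.

The contributions are as follows. First, the theorem of [3] is extended to merely monotone, locally Lipschitz games with a nonempty bounded NE set, over strongly connected switching digraphs, with no gain condition. Second, one settling time serves this whole class. Third, the result extends to shared convex constraints with a compact feasible set and a Slater point. The price is a message of $2n+N+2$ scalars instead of $n$, where $N$ is the number of players.

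**Preliminaries:** There are $N\ge2$ players with dynamics

$$\dot x_i=u_i,\qquad x_i\in\mathbb R^{n_i},\qquad n=\textstyle\sum_i n_i. \tag{1}$$

Player $i$ has a cost $J_i(x)$, differentiable in $x_i$, and can evaluate $\nabla_iJ_i$. It receives messages from its in-neighbors $\mathcal N_i(t)$ in a digraph $\mathcal G(t)$. Let $G=\mathrm{col}(\nabla_iJ_i)$, and let $S$ be the NE set. We write $|\cdot|$ for the Euclidean norm and for the length of an interval.

Assumption 1: The map $t\mapsto\mathcal G(t)$ is measurable, and every $\mathcal G(t)$ is strongly connected.

Assumption 2: $G$ is locally Lipschitz, and for some $m\ge0$, $\langle G(a)-G(b),a-b\rangle\ge m|a-b|^2$ for all $a,b\in\mathbb R^n$.

Assumption 3: $S$ is nonempty and bounded.

Remark 1: The value $m=0$ is allowed. Assumption 2 makes $J_i$ convex in $x_i$, so $S=G^{-1}(0)$. If $m>0$, then $S$ is a single point. Hence the hypotheses of [3] imply Assumptions 1–3.

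A *solution* of $\dot y=F(t,y)$ is a locally absolutely continuous function such that, almost everywhere (a.e.), each $\dot y_l$ lies between the lower and upper semicontinuous envelopes of $F_l(t,\cdot)$ at $y$. This includes all Carathéodory, Filippov, and Krasovskii solutions. For the locally bounded fields used here, solutions exist and can be continued while they remain bounded. For a bounded autonomous field, any sequence of solutions with bounded initial states has a subsequence converging locally uniformly to a solution [16, §7]. Differential relations are understood a.e.

The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. In particular, $C$ is independent of $n$, $N$, the game, and the solution.

**Main results:** We first define a reference system, which the network will reproduce exactly. Its state is $y=(z,c,\rho,\gamma_1,\dots,\gamma_N,r)$, where $z,c\in\mathbb R^n$ and the other entries are scalars. Set

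$$\begin{gathered}
X=(z,c,\rho),\quad \gamma=\textstyle\sum_i\gamma_i,\quad \zeta=(\gamma_i-\gamma/N)_{i=1}^N,\quad R=|X|+|\gamma|+|\zeta|,\\
D=(z-c,\rho,\gamma),\quad \omega=(\omega_1,\omega_2,\omega_3)=D/|D|\in\mathbb R^n\times\mathbb R\times\mathbb R,\\
g=\tfrac18(\omega_1,-\omega_1,\omega_2-\tfrac12),\quad w=G(z)/|\gamma|,\quad v=\mathrm{sat}\big((w,0,0)+g\big).
\end{gathered}$$

Here sat clips each entry to $[-2,2]$, $0/0=0$, and $a/0=\pm\infty$ according to the sign of $a\neq0$.

Player $i$ *owns* $\gamma_i$ and the $i$th blocks of $z$ and $c$. Player 1 also owns $\rho$ and $r$. Summing over the coordinates $l$ of $X$ owned by player $i$, let

$$e_i=\sum_l\big(\tfrac12v_l^2-v_lg_l\big)-\frac{\mathrm{sign}(\gamma)}{2N}.$$

With $M=14n$, and a prime denoting differentiation in a clock $s$, the reference system $y'=f(y)$ is

$$X'=-v,\qquad \gamma_i'=e_i-\frac{4n\,\zeta_i}{\max\{1,|\zeta|\}},\qquad r'=M\,\mathrm{sign}(R-r). \tag{2}$$

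Player $i$ keeps a copy $y_i$ of $y$, with last entry $r_i$. Its action $x_i$ is the $i$th block of $z$ in this copy. Define

$$\kappa_i=k(1+r_i^2),\qquad \xi_{il}=\sum_{j\in\mathcal N_i(t)}(y_{il}-y_{jl}),\qquad b_i=\sum_{j\in\mathcal N_i(t)}\max\{r_i-r_j,0\}.$$

The NE seeking strategy is, for every coordinate $l$ other than $r$,

$$\dot y_{il}=\begin{cases}\kappa_if_l(y_i),& i\text{ owns }l,\\ -4M\kappa_i(1+y_{il}^2)\,\mathrm{sign}(\xi_{il}),&\text{otherwise,}\end{cases} \tag{3}$$

$$\dot r_i=-36MN^2\kappa_ib_i+\begin{cases}\kappa_1f_r(y_1),& i=1,\\ -4M\kappa_i\,\mathrm{sign}(\xi_{ir}),& i\ne1.\end{cases} \tag{4}$$

Player $i$ uses only its own copy, its in-neighbors' copies, and $\nabla_iJ_i$ at its own estimate of $z$.

Remark 2: The variable $c$ is an anchor that damps rotation, as in [11], but its pull is normalized. The variable $\rho$ lets this damping control motion along $z-c$ as well. The scale $\gamma$ replaces the unavailable norm $|G|$, and $r$ sets the speed. The term $b_i$ prevents finite escape before the copies agree. The use of signum estimators that outrun a bounded law follows [2].

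One has $|g|\le1/5$. The entries of $g$ for $z$ and $c$ are at most $1/8$ in magnitude, and only the $z$-entries of $v$ can saturate. Consequently,

$$|X'|\le3n,\quad |\gamma'|\le\textstyle\sum_i\sup|e_i|\le3n,\quad |\zeta'|\le7n,\quad |R'|\le13n,\quad |f_l|\le M. \tag{5}$$

Five lemmas prepare Theorem 1. The first reduces the network to (2).

Lemma 1: Under Assumption 1, every maximal solution of (3) and (4) exists beyond some $t_0\le2\pi/(3Mk)$, and all copies agree from $t_0$ on. The common copy solves (2) in the clock $ds=k(1+r^2)\,dt$.

Proof: Call the difference between the largest and smallest copies of a coordinate its *spread*. At almost every time, all maximizing copies have the same derivative as the maximum, and likewise for the minimum. If the owner is not a maximizer, strong connectivity gives a maximizer with a strictly smaller in-neighbor, and hence with $\xi_{il}>0$. The symmetric statement holds for minimizers. The term $b_i$ never raises $r_i$, and it vanishes at a minimizer.

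When the spread is positive, the owner is not both a maximizer and a minimizer. Thus the spread of $\arctan r_i$ decreases at rate at least $4Mk-Mk=3Mk$ while positive. Unless the solution escapes, it vanishes by time $\pi/(3Mk)$ and stays zero.

We now exclude escape during this stage. The smallest $r_i$ increases when negative, because $R\ge0$. Suppose the spread of the $r_i$ is at least 1. Order the values, and take the highest gap of size at least $1/N$. Some edge crosses this gap upward, so some player has $r_i\ge r_{\max}-1$ and $b_i\ge1/N$. The function $\phi(a)=(1+a^2)\exp a$ is nondecreasing, and $\phi(a-1)\ge\phi(a)/9$. Therefore

$$\frac d{dt}\sum_i\exp r_i\le k\,\phi(r_{\max})\Big(4MN-\frac{36MN^2}{9N}\Big)=0.$$

Once the spread is below 1, every $\kappa_i$ is at least $\bar\kappa/3$, where $\bar\kappa=\max_i\kappa_i$. The spread then decreases at rate at least $4M\bar\kappa/3-M\bar\kappa=M\bar\kappa/3$, while $|\dot r_i|/\bar\kappa$ is bounded. So the $r_i$ are bounded and $\int\bar\kappa\,dt<\infty$ over the whole stage. For every other coordinate, the maximum rises and the minimum falls at rate at most $M\bar\kappa$. There is no escape.

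Afterward $b_i=0$, and the players share the clock $s$. The same comparison shows that the spread of each $\arctan y_{il}$ decreases at rate at least $3M$ in $s$ while positive. All spreads vanish within clock time $\pi/(3M)$, hence within real time $\pi/(3Mk)$, and the states stay bounded meanwhile. The owners' equations then give (2). ■

Lemmas 2–5 concern solutions of (2) under Assumption 2. Let $\Phi(a)=\int_0^a\mathrm{sat}(\tau)\,d\tau$. For $\gamma>0$, define

$$Y=\frac\gamma2+\gamma\sum_l\Phi\big([(w,0,0)+g]_l\big),\qquad \sigma=|D||\omega'|.$$

Integrating the action nonlinearity to obtain a Lyapunov function is an idea taken from [3]. Here it is combined with the variable scale $\gamma$. Let

$$\mathcal R=\{\gamma>0,\ Y\le2\gamma\},\qquad \mathcal Z=\{\gamma=0,\ G(z)=0\},$$

and let $\mathcal U$ be the complement of $\mathcal R\cup\mathcal Z$. In $\mathcal R$, the sum of the $\Phi$-terms is at most $3/2<\Phi(2)$, so nothing saturates and $|v|^2\le3$. Thus, in $\mathcal R$,

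$$\begin{gathered}
z'=-w-\tfrac18\omega_1,\quad c'=\tfrac18\omega_1,\quad \rho'=\tfrac18(\tfrac12-\omega_2),\quad \gamma'=\tfrac12(|w|^2-1-|g|^2),\\
|w|\le2,\qquad \gamma/2\le Y\le2\gamma.
\end{gathered} \tag{6}$$

Lemma 2: Wherever $\gamma>0$,

$$Y'\le-\frac{15}{16}(\gamma')^2-\frac{\gamma\sigma^2}{16|D|}-m|z'|^2. \tag{7}$$

In $\mathcal U$ one has $\gamma'\ge12/25$, and every solution leaves $\mathcal U$ in finite time. The sets $\mathcal R\cup\mathcal Z$ and $\mathcal Z$ are forward invariant.

Proof: For $\gamma\ne0$, the equations for $X$ and $\gamma$ hold classically, and $\gamma'=\frac12|v|^2-\langle v,g\rangle-\frac12\mathrm{sign}(\gamma)$. For $\gamma>0$, the identity $\Phi(a)-a\,\mathrm{sat}(a)=-\frac12\mathrm{sat}(a)^2$ gives

$$Y'=-(\gamma')^2-\langle z',(G(z))'\rangle+\gamma\langle v,g'\rangle.$$

Assumption 2, applied to difference quotients, gives $\langle z',(G(z))'\rangle\ge m|z'|^2$. Moreover,

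$$8\langle v,g'\rangle=-\langle D',\omega'\rangle+\gamma'\omega_3'=-|D||\omega'|^2+\gamma'\omega_3'.$$

Since $\gamma\le|D|$, we have $2\gamma|\gamma'||\omega'|\le(\gamma')^2+\gamma|D||\omega'|^2$. This proves (7).

There are three cases in $\mathcal U$.

Case 1: $\gamma<0$. Then $\gamma'\ge\frac12-\frac12|g|^2\ge12/25$.

Case 2: $\gamma>0$ and $Y>2\gamma$. Then $|v|^2>3$, so $\gamma'\ge1-\sqrt3/5>12/25$.

Case 3: $\gamma=0$ and $G_l(z)\ne0$ for some $l$. Then $v_l=\pm2$ near this state, so $D'\neq0$. As $D'=0$ a.e. on $\{D=0\}$, we have $D\ne0$ at almost all such times. There $g$ is continuous, and $\gamma'\ge\frac74-\frac12|g|^2-\frac12>1$.

Once $\gamma$ is positive, it is bounded by the nonincreasing function $2Y$. Hence the stay in $\mathcal U$ is finite.

The set $\mathcal R\cup\mathcal Z$ is closed, since $|G(z)|\le2\gamma$ in $\mathcal R$. Also, $Y\to0$ when a point of $\mathcal Z$ is approached with $\gamma>0$, since $\Phi(a)\le2|a|$. On an excursion from $\mathcal R\cup\mathcal Z$ into $\mathcal U$, $\gamma$ would be positive and increasing. Then $Y-2\gamma$ would decrease from a nonpositive limit, which is impossible in $\mathcal U$. On an excursion from $\mathcal Z$ into $\mathcal R$, $Y$ would be positive and nonincreasing with initial limit zero, which is also impossible. ■

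For $p\in\mathbb R^n$, put $P=(p,p,0)$ and $B_p=(c-p,\rho)$. Whenever $D\ne0$,

$$\langle g,X-P\rangle=\frac18\Big(|D|-\frac{\gamma^2}{|D|}-\frac\rho2\Big)\ge\frac{|D|}{16}-\frac{|\gamma|}8. \tag{8}$$

Since $|D|\ge|B_p|-|z-p|$, it follows that

$$\big(\tfrac12|B_p|^2\big)'=\tfrac18\langle\omega_1,z-p\rangle-\langle g,X-P\rangle\le\tfrac1{16}\big(3|z-p|+2|\gamma|-|B_p|\big). \tag{9}$$

Lemma 3: There is an absolute constant $\beta>0$ such that the following hold while the solution is in $\mathcal R$.

1) At almost every time with $-Y'<\beta$, one has $|z'|\ge1/2$ and $\gamma<|D|/200$.

2) For every $p$, the function $V_p=\frac12|X-P|^2+Y^2/(8\beta)$ satisfies
$$V_p'\le-\langle w,z-p\rangle-|D|/32. \tag{10}$$

3) If $p=z(\bar s)$ for a time $\bar s$ spent in $\mathcal R$, then
$$\langle w(s),z(s)-p\rangle\ge-8\,\frac{Y(\bar s)}{Y(s)}\,|z(s)-p|. \tag{11}$$

4) On every interval $[a,b]$,
$$b-a\lesssim|D(a)|+|D(b)|+\max_{[a,b]}|D|\cdot\ln\frac{Y(a)}{Y(b)}. \tag{12}$$

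Proof: If $|w|\le5/8$, then $|\gamma'|\ge39/128$. Hence (6) and (7) give

$$|w|\le\tfrac58\ \Rightarrow\ -Y'\ge\tfrac1{12},\qquad\quad |w|>\tfrac58\ \Rightarrow\ |z'|\ge\tfrac12\ \text{ and }\ |D'|\ge\tfrac38. \tag{13}$$

Write $D'=\nu\omega+|D|\omega'$, where $\nu=|D|'$. Then $|D'|^2=\nu^2+\sigma^2\lesssim1$.

1) Suppose $\gamma\ge|D|/200$. From $\gamma'=\nu\omega_3+|D|\omega_3'$ we get $|\nu|\le200(|\gamma'|+\sigma)$. Thus (7) gives $-Y'\gtrsim|D'|^2$, and (13) gives $-Y'\gtrsim1$. Choose $\beta<1/12$ below this absolute lower bound. The bound on $|z'|$ then follows from (13).

2) If $-Y'<\beta$, then $\gamma\le|D|/4$. Otherwise, $\gamma\le2Y\le-(Y^2)'/\beta$. In both cases $\gamma\le|D|/4-(Y^2)'/\beta$, and (10) follows from (8).

3) Monotonicity gives $\langle G(z),z-p\rangle\ge-|G(p)||z-p|$. By (6), $|G(p)|\le4Y(\bar s)$ and $\gamma(s)\ge Y(s)/2$.

4) Let $q=\frac12-\omega_2$. The identity $q/8=\rho'=\nu(\frac12-q)+|D|\omega_2'$ and the bound $|\nu|\lesssim1$ imply $|D'|\lesssim|q|+\sigma$. By (13), $1\lesssim q^2+\sigma^2-Y'$. On the other hand,

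$$(\rho q)'=q^2/8-\rho\omega_2'\ge q^2/8-\sigma.$$

Substitute this bound for $q^2$, and absorb the term linear in $\sigma$ by Young's inequality. This gives $1\le C_1(\rho q)'+C_2(\sigma^2-Y')$ with absolute constants $C_1,C_2>0$. Now integrate, using $|\rho q|\le\frac32|D|$, $Y(a)\le2|D(a)|$, and $\sigma^2\le32|D|(-Y'/Y)$. The last bound follows from (6) and (7). ■

The next lemma is the central estimate. It says that a trajectory cannot remain long in a small set unless $Y$ drops substantially. Write $\Delta(I)=\operatorname{diam}X(I)$.

Lemma 4: There is an absolute constant $K_0>1$ such that, with $A=12K_0^n$, every interval $I=[a,b]$ spent in $\mathcal R$ satisfies

$$|I|\le A\big(\Delta(I)+Y(a)-Y(b)\big).$$

Proof: For a subspace $E\subseteq\mathbb R^n$ with orthogonal projection $\Pi_E$, define the nonnegative measure $\mu_E(I)=\int_I(|\Pi_Ew|-Y')\,ds$. Let $\varepsilon\in(0,1)$ be a small absolute constant, and let $A_j=12(20/\varepsilon^2)^j$. No constant implied by $\lesssim$ in this proof depends on $\varepsilon$ or $j$. We prove by induction on $j$ that

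$$|I|\le A_j\big(\Delta(I)+\mu_E(I)\big)\quad\text{for all }I\text{ and all }E\text{ of codimension }j. \tag{14}$$

The case $j=n$ is the lemma. The case $j=0$ follows from (13).

Assume (14) for $j-1$, and suppose that it fails for some $I$ and some $E$ of codimension $j$. With $\delta=\varepsilon/A_{j-1}\le\varepsilon$, this means $\Delta(I)+\mu_E(I)<\varepsilon\delta|I|/20$. We will find a subinterval on which $w$ is small in one more direction.

Step 1 (choice of scale): Consider the points that lie in some interval $J\subseteq I$ with $\mu_E(J)>\varepsilon\delta|J|$. By the one-dimensional Hardy–Littlewood maximal inequality, they form a set of measure at most $2\mu_E(I)/(\varepsilon\delta)<|I|/10$. Choose $s_*$ in the right half of $I$, outside this set and outside the null set where differentiability or Lemma 3 fails. Then $-Y'(s_*)\le\varepsilon\delta<\beta$. Hence $|z'(s_*)|\ge1/2>\delta$ and $\gamma(s_*)<|D(s_*)|/200$.

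Among the compact intervals $J\subseteq I$ that contain $s_*$ and satisfy $\Delta(J)\ge\delta|J|$, take a longest one and call it $I_5$. Its length $h$ satisfies $0<h\le\Delta(I)/\delta<|I|/20$. Let $I_1,\dots,I_4$ be the consecutive intervals of length $h$ immediately before it, and let $H=I_1\cup\dots\cup I_5\subseteq I$. By maximality and the choice of $s_*$,

$$\Delta(I_5)\ge\delta h,\qquad \Delta(H)<5\delta h,\qquad \mu_E(H)\le5\varepsilon\delta h. \tag{15}$$

Step 2 ($D$ is small on $H$): Put $D_*=D(s_*)$. On $H$,

$$0<\gamma\le2Y\le2Y(s_*)+10\delta h\le|D_*|/50+10\delta h.$$

Together with (15), this gives $|D-D_*|\le|D_*|/50+18\delta h$.

Suppose $|D_*|\ge1000\delta h$. Then $|\omega-\omega(s_*)|\le0.08$ on $H$. At $s_*$, the vector $(\omega_1,\frac12-\omega_2)$ has norm at least $0.49$, since $\omega_3<1/200$. By (6), $(c,\rho)$ then advances in a fixed direction at speed at least $1/20$ throughout $H$. This contradicts $\Delta(H)<5\delta h$ for small $\varepsilon$. Therefore, on $H$,

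$$|D|\lesssim\delta h,\qquad V_p\lesssim\delta^2h^2\quad\text{for all }p\in z(H). \tag{16}$$

Step 3 (later points act as equilibria): Let $i\in\{1,3\}$, and let $\Lambda$ be the drop of $\ln Y$ over $I_{i+1}$. By (12) and (16), $h\lesssim\delta h(1+\Lambda)$. For small $\varepsilon$, this gives $\Lambda\gtrsim1/\delta$, and so $\exp(-\Lambda)\lesssim\delta$.

Take any $p\in z(I_{i+2}\cup\dots\cup I_5)$. By (11) and (15), the negative part of $\langle w,z-p\rangle$ is $\lesssim\delta^2h$ on $I_i$. Integrating (10) and using (16) yields

$$\int_{I_i}\big(|\langle w,z-p\rangle|+|D|\big)\,ds\lesssim\delta^2h^2. \tag{17}$$

Step 4 (a new direction): By (17) with $i=3$, there is $s_0\in I_3$ with $|D(s_0)|\lesssim\delta^2h$. Let $p_0=z(s_0)$ and $H_0=H\cap[s_0,\infty)$. Choose $p_1\in z(H_0)$ farthest from $p_0$, and put $d=|p_1-p_0|$.

On $H_0$ we have $\gamma\le4\gamma(s_0)\lesssim\delta^2h$. Also, $|B_{p_0}(s_0)|\le|D(s_0)|$. Hence (9) gives $|B_{p_0}|\le3d+C\delta^2h$ on $H_0$. It follows that $\delta h\le\Delta(I_5)\le8d+2C\delta^2h$, so $d\ge\delta h/10$ for small $\varepsilon$.

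Next let $Q=(\Pi_E(z-p_0),\Pi_E(c-p_0))$. By (6),

$$\big(\tfrac12|Q|^2\big)'=-\langle\Pi_Ew,z-p_0\rangle-\frac{|\Pi_E(z-c)|^2}{8|D|}\le|\Pi_Ew|\,|Q|.$$

Thus $|\Pi_E(p_1-p_0)|\le|D(s_0)|+\mu_E(H)\lesssim\varepsilon\delta h$. For small $\varepsilon$, the component $\chi$ of $p_1-p_0$ orthogonal to $E$ therefore satisfies $|\chi|\ge\delta h/20$.

Apply (17) with $i=1$ to both $p_0$ and $p_1$. The triangle inequality gives

$$\int_{I_1}|\langle w,\chi\rangle|\,ds\le\int_{I_1}|\langle w,p_1-p_0\rangle|\,ds+|\Pi_E(p_1-p_0)|\,\mu_E(H)\lesssim\delta^2h^2.$$

So the subspace $\tilde E=E\oplus\mathbb R\chi$, of codimension $j-1$, has $\mu_{\tilde E}(I_1)\lesssim\delta h$. The induction hypothesis on $I_1$ gives $h\lesssim A_{j-1}\delta h=\varepsilon h$. This is false for a sufficiently small absolute $\varepsilon$. ■

The equilibria may be arbitrarily far from the origin, so we must also control repeated visits to the region where the gain is low.

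Lemma 5: For every $L>0$, the total clock time spent in $\mathcal R\cap\{|X|+\gamma\le L\}$ is $\lesssim AL$.

Proof: Let $W$ be this set of times. It suffices to bound the measure of $W\cap[a,b]$ for $a<b$ in $W$. By Lemma 2, all of $[a,b]$ is spent in $\mathcal R$. Let $\eta=\varepsilon/A$, where $\varepsilon$ is a new small absolute constant. Let $\bar a$ be the last time in $[a,b]$ with $Y\ge Y(b)/\eta$, or $\bar a=a$ if there is none.

Take $p=z(b)$, so that $V_p(a)\lesssim L^2$. By (10) and (11), $V_p'\le8\eta\sqrt{2V_p}$ on $(a,\bar a)$. Hence $\Delta([a,\bar a])\lesssim L+\eta(\bar a-a)$. Since $Y(a)\le2L$, Lemma 4 gives $\bar a-a\lesssim AL+\varepsilon(\bar a-a)$. For small $\varepsilon$, therefore, $\bar a-a\lesssim AL$.

On $[\bar a,b]$, $\ln Y$ drops by at most $\ln(A/\varepsilon)$. Split this interval into at most $1+\varepsilon^{-1}\ln(A/\varepsilon)$ pieces, with a drop of at most $\varepsilon$ on each. If $s_1<s_2$ belong to $W$ and to the same piece, then (12) and $|D'|\lesssim1$ give

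$$s_2-s_1\lesssim L+\varepsilon(L+s_2-s_1).$$

For small $\varepsilon$, each piece thus contributes $\lesssim L$. With $\varepsilon$ now fixed, the number of pieces is $\lesssim A$. ■

Fix $x^*\in S$, and define the compact set

$$\mathcal A_0=\{y:\ z\in S,\ \gamma=0,\ |B_{x^*}|\le6\operatorname{diam}S,\ |\zeta|\le1,\ r=R\}.$$

Let $\mathcal A$ be the set of network states with $y_1=\dots=y_N\in\mathcal A_0$. On $\mathcal A$, the action profile is an NE and every estimate of it is exact.

Theorem 1: There is an absolute constant $K$ such that the following hold under Assumptions 1–3, for every $k>0$ and every initial state.

1) Every maximal solution of (3) and (4) is bounded and defined for all $t\ge0$.

2) The set $\mathcal A$ is Lyapunov stable, and every solution lies in $\mathcal A$ for all
$$t\ge T_{\max}=K^n/k.$$

3) If $m>0$, then $x(t)=x^*$ also holds for all
$$t\ge T_m=\frac1k\Big(7+4\pi\max\Big\{3,\frac1m\Big\}\Big).$$

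Proof: We first show that every solution of (2) enters $\mathcal A_0$ in finite clock time and stays there.

By (5), $|R-r|'\le-n$ when $r\ne R$, and $|\zeta|'\le-n$ when $|\zeta|>1$. By Lemma 2, the solution leaves $\mathcal U$. In $\mathcal R$, monotonicity and (10) make $V_{x^*}$ nonincreasing, so $X$ is bounded. Lemma 4 then shows that the stay in $\mathcal R$ is finite. The solution therefore enters $\mathcal Z$ and remains there. In $\mathcal Z$, if $|B_{x^*}|>6\operatorname{diam}S$, then $D\ne0$, and (9) gives $|B_{x^*}|'\le-1/32$.

These facts show that $\mathcal A_0$ is reached and is forward invariant. As $f$ is bounded, every solution of (2) extends to $s\in[0,\infty)$ and is bounded there. Together with Lemma 1, this proves 1).

Next we convert to real time, using $dt=ds/(k(1+r^2))$. After $t_0$, the variable $r$ moves monotonically with $|\dot r|=Mk(1+r^2)$ until it meets $R$. This takes at most $\pi/(Mk)$, and afterward $r=R$. From then on $\dot\gamma\ge\frac{12}{25}k(1+\gamma^2)$ in $\mathcal U$, so the remaining stay in $\mathcal U$ is at most $25\pi/(12k)$. Since $M\ge28$,

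$$\frac{2\pi}{3Mk}+\frac{\pi}{Mk}+\frac{25\pi}{12k}<\frac7k.$$

Thus, from time $7/k$ on, the copies agree, $r=R$, and the common copy is in $\mathcal R\cup\mathcal Z$.

Since $r\ge|X|+\gamma$, Lemma 5 and Fubini's theorem bound the remaining real time in $\mathcal R$ by

$$\frac1k\int\frac{ds}{1+r^2}=\frac1k\int_0^\infty\frac{2L\,\mathrm{meas}\{s:r(s)\le L\}}{(1+L^2)^2}\,dL\lesssim\frac Ak\int_0^\infty\frac{L^2\,dL}{(1+L^2)^2}\lesssim\frac Ak,$$

where $s$ ranges over that remaining stay. Because $r\ge|\zeta|$, reaching $|\zeta|\le1$ takes at most $\pi/(2nk)$. Because $r\ge\big||B_{x^*}|-|x^*|\big|$, the final descent of $|B_{x^*}|$ in $\mathcal Z$ takes at most $32\pi/k$. The total is $\lesssim A/k$, and hence at most $K^n/k$ for an absolute $K$.

To prove stability, take solutions whose initial states tend to $\mathcal A$. The right-hand sides of (3) and (4) are bounded near $\mathcal A$, uniformly in $t$. The rates in the proof of Lemma 1 therefore show that the agreement times $t_0$ tend to zero, and that the states on $[0,t_0]$ tend to $\mathcal A$. Suppose the common copies later reach a fixed positive distance from $\mathcal A_0$. They first do so before $T_{\max}$, and hence within a uniformly bounded clock time. A subsequence then converges to a solution of (2) that starts in $\mathcal A_0$ and leaves it. This contradicts invariance and completes 2).

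Finally, let $m>0$. By (7) and (13), $-Y'\ge\min\{1/12,m/4\}$ in $\mathcal R$. As $r\ge\gamma\ge Y/2$, the real time spent in $\mathcal R$ after $7/k$ is at most

$$\frac{\max\{12,4/m\}}k\int_0^\infty\frac{dY}{1+Y^2/4}=\frac{4\pi}k\max\Big\{3,\frac1m\Big\}.$$

Since $z=x^*$ in $\mathcal Z$, this proves 3). ■

The proof uses only the stated properties of $G$ and its zero set, so it also applies to constrained games. Let $\Omega=\{x:\psi_l(x)\le0,\ l=1,\dots,n_c\}$. A *variational equilibrium* is a point $x\in\Omega$ with $\langle G(x),a-x\rangle\ge0$ for all $a\in\Omega$. Suppose each player knows the constraints that involve its action. Append each multiplier $\lambda_l$ to the action of one player who knows $\psi_l$.

Corollary 1: Let Assumptions 1 and 2 hold. Let each $\psi_l$ be convex with a locally Lipschitz gradient, let $\Omega$ be compact, and let $\psi_l(\bar x)<0$ for all $l$ at some $\bar x$. Run (3) and (4) in dimension $n+n_c$, with $G$ replaced by

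$$\hat G(x,\lambda)=\Big(G(x)+\sum_l[\lambda_l+\psi_l(x)]_+\nabla\psi_l(x),\ \ \lambda-[\lambda+\psi(x)]_+\Big).$$

Then, from every initial state, $x(t)$ is an exact variational equilibrium for all $t\ge K^{n+n_c}/k$.

Proof: The standard augmented Lagrangian term $\frac12(|[\lambda+\psi(x)]_+|^2-|\lambda|^2)$ is convex in $x$ and concave in $\lambda$. The map $\hat G$ is the sum of its saddle operator and $(G,0)$, so it is monotone and locally Lipschitz. Its zeros are exactly the Karush–Kuhn–Tucker pairs, which exist by compactness and Slater's condition. At such a pair, $\lambda\ge0$, and convexity gives $\sum_l\lambda_l|\psi_l(\bar x)|\le\langle G(x),\bar x-x\rangle$. The zero set is therefore bounded, and Theorem 1 applies. ■

Remark 3: The uniformity in Theorem 1 does not come from a gain that grows until convergence occurs. Once $r=R$, the gain is the static function $k(1+R^2)$ of the state. In $\mathcal R$, both $X$ and $\gamma$ are bounded through the nonincreasing function $V_{x^*}$, however flat or ill-conditioned the game is.

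Remark 4: The constant $K$ produced by the proof is large, and we have not evaluated it. The bound $T_m$ is the one suited to numerical tuning. It does not contain $n$ or $N$, although the internal gains of the algorithm do. If $S$ has several points, $x(t)$ stays in $S$, but we do not claim that it is constant. In Corollary 1, the constraints may be violated before the settling time.

**Illustrative examples:** The following examples are analytical, and no simulation is reported.

For the three-player energy consumption game of [3], one may take $m=0.201$. Theorem 1 gives the NE within $70/k$ over any strongly connected switching digraph. Now multiply all costs by $\alpha>0$, which leaves the NE unchanged. The action law of [3] is $\dot x_i=-\varphi(\nabla_iJ_i)$, with $\varphi(a)=(\eta_1a^2+\eta_2|a|^{1/2})\,\mathrm{sign}(a)$. With fixed gains and exact estimates, its speed on bounded sets is $O(\sqrt\alpha)$, so its settling time diverges as $\alpha\to0$. The bound $K^3/k$ holds for every $\alpha$.

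Next take $J_1=\alpha x_1x_2=-J_2$ with $\alpha\ne0$. This game is monotone, and its only NE is the origin. With exact estimates, the law of [3] conserves $\sum_i\int_0^{\alpha x_i}\varphi(\tau)\,d\tau$, so it converges from no other initial profile. The strategy (3) and (4) reaches the NE within $K^2/k$ for every $\alpha\neq0$. The same bound holds after adding $x_i^4$ to each $J_i$, which also destroys global Lipschitz continuity.

**Conclusion:** One time-invariant protocol solves all monotone, locally Lipschitz games of a given size that have a nonempty bounded NE set, within a common fixed time, over strongly connected switching digraphs. The proof rests on a trajectory-length estimate that depends only on the dimension. It remains open whether the factor $K^n$ can be made polynomial with comparable gains, and whether connectivity at every instant can be relaxed.
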